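# A Short Convergence Proof for Adaptive Scenario Clustering in Quantile Minimization with Nonnegative Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adaptive scenario clustering algorithm of Cattaruzza, Labbé, Petris, Roland, and Schmidt for quantile minimization over finite scenario sets. We give a short, self-contained proof that it stops after finitely many iterations with a point that meets the prescribed relative tolerance. We assume that the variables are nonnegative, that the objective is non-decreasing in the quantiles, that the subproblems are solved to optimality, and that each refinement splits a cluster as long as this is possible. The main observation is that a single formula describes the algorithm's lower-bounding model, whose validity then follows by inserting one conditional distribution into this formula. Nonnegativity is used tacitly in the original proof, and we show that the theorem is false without it.

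*Key words and phrases.* Quantile Minimization, Value-at-Risk, Adaptive Clustering, Finite Termination.

*2020 Mathematics Subject Classification.* 90C11, 90C15.

## 1. Introduction

Quantiles of uncertain costs serve as risk measures in maintenance planning and in portfolio selection. The usual mixed-integer model of a quantile has one binary variable per scenario, which makes it attractive to merge scenarios into clusters and to split these only when needed. Schemes of this kind are known for the conditional Value-at-Risk [3], for two-stage problems [8], and for chance constraints [6]. For quantile minimization, Cattaruzza et al. [1] propose an algorithm that alternates between a heuristic model and a lower-bounding model. Their main theorem [1, Theorem 1] states that it terminates finitely with an $\varepsilon$-optimal point.

The substance of that theorem is the validity of the lower bound, which is assembled in [1] from three results. Coordinatewise minima over the clusters give a relaxation (Proposition 7). A covering argument in the spirit of [5] gives valid inequalities (Proposition 2). A dominance argument lets these inequalities replace the constraints of clusters with large probability (Proposition 8). We are not aware of another proof of the theorem.

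We replace these three results by one. The constraints of small and of large clusters are instances of the same formula, and the same test distribution verifies both. No intermediate relaxation, separate family of cuts, or dominance relation is needed.

Several ingredients are not ours. Counting clusters to obtain termination is the argument of [1]; see also [6, Section 2.3]. Averaging the inequalities of the scenarios at or below the quantile is the idea behind [1, Proposition 2], and the fact that a large cluster is always selected is part of [1, Proposition 8]. Rescaled covering inequalities are studied in [2], and quantile bounds based on coordinatewise minima also appear in [4]. Our contribution is the uniform description and the shorter proof that it allows.

Our statement differs from the printed one in two respects. First, it spells out the assumption $x\ge 0$. This assumption is used in Propositions 2 and 7 of [1], holds in both applications considered there, and cannot be dropped. Second, we require a cluster to be split only while some cluster is not a singleton, and we obtain an explicit iteration bound.

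Section 2 contains the problem and its clustered versions. We derive the lower bound in Section 3, prove the theorem in Section 4, and conclude in Section 5.

## 2. Problem Statement

For each $t\in\mathcal T=\{1,\dots,T\}$, let $\mathcal S_t$ be a finite set of scenarios with cost vectors $c_t^s\in\mathbb R^n$ and probabilities $p_t^s\ge0$. For $\tau\in(0,1]$, the quantile $\mathbb Q[c_t^\top x]$ is the least $q$ such that the scenarios with $(c_t^s)^\top x\le q$ have total probability at least $\tau$. Given $\alpha\in[0,1]$, a non-decreasing function $f:\mathbb R\to\mathbb R$, and a set $X\subseteq\mathbb R^n_{\ge0}$ that may involve integrality conditions, we study

$$
\min_{x\in X}\quad v(x):=\alpha\sum_{t\in\mathcal T}\mathbb E[c_t^\top x]+(1-\alpha)\sum_{t\in\mathcal T}f\big(\mathbb Q[c_t^\top x]\big). \tag{1}
$$

As in [1], it is understood that (1) and the clustered problems below have optimal solutions. The optimal value of (1) is denoted by $v^*$. We drop the index $t$ whenever it is fixed and write $p(A)=\sum_{s\in A}p^s$.

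### 2.1. The Clustered Problems

A clustering consists of a partition $\mathcal C_t$ of each set $\mathcal S_t$ into nonempty clusters. If each cluster $\gamma$ is given a vector $c^\gamma$ and the probability $p(\gamma)$, the clustered quantile is

$$
\min_{q,\ \mathcal F\subseteq\mathcal C}\Big\{q:\ \sum_{\gamma\in\mathcal F}p(\gamma)\ge\tau,\quad q\ge (c^\gamma)^\top x\ \text{ for all }\gamma\in\mathcal F\Big\}. \tag{2}
$$

In [1], the family $\mathcal F$ is encoded by binary variables and big-$M$ constraints. The algorithm uses two models.

* The *average scenario clustering* (ASC) uses (2) with the arithmetic mean of the vectors $c^s$, $s\in\gamma$.
* The *strengthened minimum scenario clustering* (MSC$^+$) starts from (2) with their coordinatewise minimum. Let
$$\delta(\gamma):=p(\gamma)-(1-\tau),$$
and call $\gamma$ *large* if $\delta(\gamma)>0$. Each large cluster is fixed to be in $\mathcal F$, and its constraint is replaced by

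$$
\delta(\gamma)\,q\ge\sum_{i=1}^n b_ix_i,\qquad b_i=\min_w\Big\{\sum_{s\in\gamma}w^sc_i^s:\ \sum_{s\in\gamma}w^s=\delta(\gamma),\ 0\le w^s\le p^s\Big\}. \tag{3}
$$

Substituting these quantiles into (1) gives the objective functions $v_{\mathrm{ASC}}$ and $v_{\mathrm{MSC}^+}$. The expectation terms may either be kept exact or be computed from the clusters' means and minima, respectively. We allow both variants. In either one, the expectation terms of $v_{\mathrm{MSC}^+}$ are at most those of $v$ for $x\ge0$.

## 3. A Single Formula for the Lower Bound

For a nonempty set $\gamma$ of scenarios, we define

$$
\Lambda(\gamma)=\Big\{\lambda\in\mathbb R_{\ge0}^{\gamma}:\ \sum_{s\in\gamma}\lambda^s=1,\ \ \delta(\gamma)\lambda^s\le p^s\ \text{ for all } s\in\gamma\Big\},\qquad
\ell_i^\gamma=\min_{\lambda\in\Lambda(\gamma)}\sum_{s\in\gamma}\lambda^sc_i^s. \tag{4}
$$

Capped weights of this type are familiar from the dual form of the conditional Value-at-Risk [7, Chapter 6]. Here, they make the distinction between the two kinds of clusters disappear.

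If $\gamma$ is not large, the caps are void and $\ell^\gamma$ is the coordinatewise minimum. If $\gamma$ is large, $\Lambda(\gamma)$ contains $(p^s/p(\gamma))_{s\in\gamma}$, and the substitution $w=\delta(\gamma)\lambda$ turns (3) into $q\ge(\ell^\gamma)^\top x$. Fixing a large cluster to be in $\mathcal F$ has no effect, since all other clusters together have probability $1-p(\gamma)<\tau$. Hence, *the quantile of MSC$^+$ is exactly (2) with $c^\gamma=\ell^\gamma$.*

**Proposition 1.** *For every clustering and every $x\ge0$, we have $v_{\mathrm{MSC}^+}(x)\le v(x)$.*

*Proof.* Since $f$ is non-decreasing, it suffices to compare the quantiles for a fixed $t$. Let $q=\mathbb Q[c^\top x]$ and $L=\{s:(c^s)^\top x\le q\}$, so that $p(L)\ge\tau$. The family $\mathcal F$ of clusters with $p(\gamma\cap L)>0$ has total probability at least $p(L)\ge\tau$.

For $\gamma\in\mathcal F$, let $\lambda$ be the distribution $p$ conditioned on $\gamma\cap L$. That is, $\lambda^s=p^s/p(\gamma\cap L)$ on $\gamma\cap L$ and $\lambda^s=0$ on $\gamma\setminus L$. We have $\lambda\in\Lambda(\gamma)$ because

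$$
p(\gamma\cap L)\ \ge\ p(\gamma)-(1-\tau)\ =\ \delta(\gamma). \tag{5}
$$

Using $x\ge0$, we obtain

$$
(\ell^\gamma)^\top x\ \le\ \sum_{s\in\gamma\cap L}\lambda^s(c^s)^\top x\ \le\ q. \tag{6}
$$

Thus, $(q,\mathcal F)$ is feasible for (2) with $c^\gamma=\ell^\gamma$. $\square$

## 4. The Adaptive Scenario Clustering Algorithm

For an upper bound $u$ and a lower bound $l\le u$, let $\operatorname{gap}(u,l)=(u-l)/u$. Where this quotient is undefined, we set $\operatorname{gap}(0,0)=0$, $\operatorname{gap}(0,l)=+\infty$ for $l<0$, and $\operatorname{gap}(+\infty,l)=+\infty$.

The following is Algorithm 2 of [1], with its two updates of the incumbent merged into one line. To refine means to partition clusters further, by any rule.

**Algorithm 1** (Adaptive scenario clustering). Input: $\varepsilon\in(0,1)$.

1. Set $\mathcal C_t\leftarrow\{\mathcal S_t\}$ for all $t$, $v_{\mathrm{UB}}\leftarrow+\infty$, $v_{\mathrm{LB}}\leftarrow-\infty$, and $\kappa\leftarrow$ true.
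2. While $\operatorname{gap}(v_{\mathrm{UB}},v_{\mathrm{LB}})\ge\varepsilon$:
   * (a) Perform one of the following two steps, according to the current value of $\kappa$.
     * *ASC step* ($\kappa$ true). Let $x$ minimize $v_{\mathrm{ASC}}$ over $X$. If $v(x)\ge v_{\mathrm{UB}}$, set $\kappa\leftarrow$ false.
     * *MSC$^+$ step* ($\kappa$ false). Let $x$ minimize $v_{\mathrm{MSC}^+}$ over $X$. If $v_{\mathrm{MSC}^+}(x)>v_{\mathrm{LB}}$, set $v_{\mathrm{LB}}\leftarrow v_{\mathrm{MSC}^+}(x)$. Otherwise, set $\kappa\leftarrow$ true.
   * (b) If $v(x)<v_{\mathrm{UB}}$, set $x_{\mathrm{UB}}\leftarrow x$ and $v_{\mathrm{UB}}\leftarrow v(x)$.
   * (c) Refine the clustering.
3. Return $x_{\mathrm{UB}}$.

**Theorem 1.** *Let $X\subseteq\mathbb R^n_{\ge0}$, let $f$ be non-decreasing, and let $N=\sum_{t\in\mathcal T}(|\mathcal S_t|-1)$. Suppose that each refinement splits at least one cluster unless all clusters are singletons. Then Algorithm 1 stops after at most $N+3$ iterations and returns a point $x\in X$ with*

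$$
\operatorname{gap}(v(x),v^*)=\frac{v(x)-v^*}{v(x)}\le\varepsilon .
$$

*Proof.* By Proposition 1, $v_{\mathrm{LB}}\le v^*\le v_{\mathrm{UB}}$ holds throughout. If the algorithm stops with $v_{\mathrm{UB}}=v(x_{\mathrm{UB}})\ge0$, this gives
$$\operatorname{gap}(v_{\mathrm{UB}},v^*)\le\operatorname{gap}(v_{\mathrm{UB}},v_{\mathrm{LB}})<\varepsilon.$$
If it stops with $v_{\mathrm{UB}}<0$, then $\operatorname{gap}(v_{\mathrm{UB}},v^*)\le0$.

It remains to show that it stops. The total number of clusters starts at $T$ and cannot exceed $T+N$, so at most $N$ iterations split a cluster. Hence, if the algorithm is still running after $N$ iterations, all clusters are singletons and $v_{\mathrm{ASC}}=v_{\mathrm{MSC}^+}=v$. Iteration $N+1$ then leaves $v_{\mathrm{UB}}=v^*$. Any later ASC step fails to improve this value and sets $\kappa$ to false. Unless the algorithm has already stopped, iteration $N+2$ or $N+3$ is therefore an MSC$^+$ step. It leaves $v_{\mathrm{LB}}=v^*$, and the gap is zero. $\square$

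In [1], every iteration is assumed to increase the number of clusters. This is a special case of our assumption, and the proof then ends with the count of the splitting iterations. The remaining sentences cover runs that continue on singletons. Such runs do occur: for $N=0$ and $v^*>0$, the algorithm takes exactly three iterations.

The next example shows that the theorem fails without $x\ge0$, even if every iteration splits a cluster.

**Example 1.** Let $T=n=1$, $\alpha=0$, $\tau=1/4$, $f(q)=q+1$, and $X=\{-1,0\}$. Take four equiprobable scenarios with costs $1,-3,-3,-3$. Then $v(-1)=0$, whereas $x=0$ has value $1$ in (1) and in every clustered problem. Consider the following run.

| Iteration | Clusters | Step | Model value at $x=-1$ | Outcome |
|---|---|---|---|---|
| 1 | $\{1,2,3,4\}$ | ASC | $3$ | $x_{\mathrm{UB}}=0$, $v_{\mathrm{UB}}=1$ |
| 2 | $\{1,2\},\{3,4\}$ | ASC | $2$ | $\kappa=$ false |
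| 3 | $\{1,2\},\{3\},\{4\}$ | MSC$^+$ | $4$ | $v_{\mathrm{LB}}=1$ |

The third iteration ends by splitting $\{1,2\}$. The algorithm then returns $x=0$, whose relative error is $1>\varepsilon$.

**Remark 1.** The proof also covers the following variants.

* *Negative objective values.* Once $v_{\mathrm{UB}}<0$, the test of [1] stops the algorithm, and the conclusion is true but uninformative. If the denominator of the gap is replaced by $|u|$, as in [6], the same proof gives $v(x)-v^*\le\varepsilon|v(x)|$.
* *More general objectives.* We may replace $f(q)$ in all models by functions $f_t(q,x)$ that are non-decreasing in $q$, because Proposition 1 is proved for fixed $x$. This includes the excess $\max\{0,q-\mathbb E[c_t^\top x]\}$ of the maintenance planning problem in [1].
* *Additional cuts.* By (5), the proof of (6) applies to every set $\gamma$ with $\delta(\gamma)>0$, whether or not it is a current cluster. Thus, any inequalities of the form (3) may be added to both models or kept from earlier iterations, as suggested in [1, Remark 1]. This preserves both Proposition 1 and exactness on singletons.
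* *The probability constraint of MSC$^+$.* In [1], the probability of the large clusters is subtracted from the right-hand side of this constraint, while the printed sum on the left still runs over all clusters. We have read the sum as running over the remaining ones. The literal reading only relaxes the model further, so Proposition 1 still holds. Under the refinement assumption of [1], which makes exactness on singletons unnecessary, so does the theorem.

## 5. Conclusion

For nonnegative variables and objectives that are non-decreasing in the quantiles, the lower bound of the adaptive scenario clustering algorithm follows from conditioning each cluster on the scenarios at or below the quantile. Counting clusters then gives finite termination, provided that each refinement splits a cluster whenever possible. The bound of $N+3$ iterations allows the clustering to be refined all the way to singletons. It would be interesting to identify refinement rules and problem classes for which far fewer clusters provably suffice.
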